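\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Nat}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ind}{\mathbb I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bl}{\bar\lambda}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Bayes-Optimal Matrix Estimation with One-Sided Covariates:\\ The Minimax Cost of Not Knowing the Latent Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let an $n\times m$ matrix have entries $f(\alpha_u,\beta_i)$, where $f$ is $\lambda$-H\"older, the row covariates $\alpha_u\in[0,1]^{d_1}$ are hidden and the column covariates $\beta_i\in[0,1]^{d_2}$ are known. About $N$ noisy entries are seen in each row. We determine how closely an estimator can approach the mean squared error of the Bayes oracle that knows $f$. Given enough columns, the minimax excess error is, up to a subpolynomial factor,
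\[
\Big(\frac{K}{nN}\Big)^{\frac{2\lambda}{2\lambda+d_2}},\qquad
K=\min\Big\{n,\ (nN)^{\frac{d_1}{2\lambda+d_1+d_2}},\ N^{\frac{d_1}{2\min(\lambda,1)}}\Big\}.
\]
The last regime, for which we assume $1/d_2\le 1/d_1+1/(2\lambda)$, is that of tall matrices. There the hidden dimension disappears from the exponent of $n$. For bounded $N$ we give a polynomial-time algorithm with the optimal excess error $O((nN)^{-2\lambda/(2\lambda+d_2)})$, with no logarithmic loss and no condition on the dimensions. This is the rate for a matrix with identical rows, and it holds for every distribution of H\"older rows.
\end{abstract}

\section{Introduction}

A ratings platform usually knows a good deal about its products and very little about its users. Yu \cite{Yu} modeled this by a matrix $F_{ui}=f(\alpha_u,\beta_i)$, in which $f$ is an unknown $\lambda$-H\"older function, the user features $\alpha_u\in[0,1]^{d_1}$ are hidden and the product features $\beta_i\in[0,1]^{d_2}$ are public. Each of the $n\times m$ entries is seen, with noise, with probability $p$. A user therefore supplies about $N=mp$ ratings.

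With moderately many rows, the nearest neighbor algorithm of \cite{Yu} is as accurate as regression on both sets of covariates. For tall matrices its guarantee stalls at about $N^{-\min(2\lambda/d_2,\,4\lambda/(4\lambda+d_2))}$ however many users join, and it is empty unless $N$ exceeds $\log(nm)$. Yet a very large number of users with a few ratings each is the usual situation. What do the additional users contribute?

Worst-case mean squared error cannot answer this. Even a platform that knows $f$ must guess $\alpha_u$ from $N$ ratings, and in a tall matrix this irreducible error hides everything else. The other rows help only by carrying information about $f$. We therefore study the \emph{regret}, the mean squared error in excess of that of the best estimator that knows $f$. A bound on the regret is a guarantee of near optimality for each individual $f$, and it remains meaningful with one rating per user. We find the minimax regret for all aspect ratios, under a condition on the dimensions in the tall case.

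\subsection{Related Literature}

\paragraph{Matrix Estimation.}
Rates for the mean squared error in smooth latent variable models come from least squares over block models \cite{GLMZ} and from nearest neighbor methods \cite{Yu,SPD}. These bounds do not separate the reducible error from the irreducible error. With a bounded number of entries per row, \cite{CLV,ZZNL} recover the row space or second moment matrix of a low rank matrix. Kleinberg and Sandler \cite{KS} compete with a recommender that knows the model, for mixtures with finitely many clusters.

\paragraph{Empirical Bayes.}
Regret against a Bayes oracle goes back to Robbins \cite{Robbins}. Jiang and Zhang \cite{JZ} bound it by estimating the marginal law of the data in Hellinger distance, and then comparing regret with that distance. We follow this route. Chen and Wu \cite{CW} obtain the sharp univariate comparison by polynomial approximation. The multivariate regret bounds of \cite{SG} deteriorate exponentially with the dimension, which is $m$ here. Ignatiadis and Wager \cite{IW} find the minimax regret for scalar effects that are Gaussian around a function of observed covariates. Empirical Bayes methods for matrices are proposed in \cite{MK,WWB}.

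\paragraph{Functional Data and Meta-Learning.}
A row with known column covariates is a sparsely sampled curve. The standard approach to such data estimates a mean and a covariance and forms the best \emph{linear} predictor \cite{YMW}. The closest guarantee we know for the full Bayes predictor is that of Wakayama and Suzuki \cite{WS}. They assume that this predictor is itself H\"older of order $\lambda\le1$, in an averaged sense, as a function of the observations. In our notation they bound the regret, averaged over the number of observations, by $(nN)^{-2\lambda/(2\lambda+d_2+1)}+n^{-1}$ up to logarithms. Our algorithm for sparse rows estimates mixtures of products of smooth functions. Such mixtures are known to escape the curse of dimensionality when they have few components \cite{VL,CKT}. Here the number of components is unrestricted.

\subsection{Contributions}

Theorem \ref{thm:main} shows that the minimax regret is the error of fitting $K$ separate functions of $\beta$, each from $nN/K$ observations. The number $K$ has three regimes. The first two give the row-by-row and joint regression rates that appear in \cite{Yu}. The third is new. Once the matrix is tall, $K$ stops growing at the number of user types that $N$ ratings can tell apart. From then on the regret falls like $n^{-2\lambda/(2\lambda+d_2)}$, with no $d_1$ in the exponent.

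Theorem \ref{thm:sparse} treats sparse rows in polynomial time. For bounded $N$ it gives the minimax regret up to a constant, and it needs no latent variable model for the rows. In this regime, learning to personalize optimally for an arbitrary population has the same rate as learning one curve shared by all users.

The main tools are a comparison of regret with Hellinger distance that does not depend on $m$, an entropy bound for the law of a row, and a logarithm-free rate for mixtures of products of H\"older functions.

\section{Model}

We use the model of \cite{Yu}, except that we allow every $\lambda>0$ and take $f$ to be bounded. Put $s=\lceil\lambda\rceil-1$. The $C^\lambda$ norm of a function is the largest among the sup norms of its partial derivatives of order at most $s$ and the $(\lambda-s)$-H\"older constants of those of order $s$. Let $\cF_d$ be the ball of radius $L$ in $C^\lambda([0,1]^d)$.

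\begin{assumption}[Covariates]
The variables $\alpha_u\in[0,1]^{d_1}$, $u\in[n]$, and $\beta_i\in[0,1]^{d_2}$, $i\in[m]$, are independent and uniform. Only the $\beta_i$ are revealed.
\end{assumption}

\begin{assumption}[Smoothness]
$F_{ui}=f(\alpha_u,\beta_i)$ for an unknown $f\in\cF_{d_1+d_2}$.
\end{assumption}

\begin{assumption}[Sampling and noise]\label{as:noise}
Entries are observed independently with probability $p$. An observed entry $X_{ui}$ equals $F_{ui}$ plus independent Gaussian noise with mean zero and variance $\sigma^2$.
\end{assumption}

The parameters $\lambda,L,\sigma,d_1,d_2$ are fixed and known, and the constants $c,C$ depend only on them. We take $p$ known and $n\ge2$, and rescale so that $\sigma=1$. Write
\[
N=mp,\qquad \gamma=\frac{2\lambda}{2\lambda+d_2},\qquad \bl=\min(\lambda,1).
\]

Given $\beta$, we identify a function $g$ on $[0,1]^{d_2}$ with the vector $(g(\beta_i))_{i\le m}$ and set $\|g\|^2=m^{-1}\sum_i g_i^2$. The rows $F_u$ are then independent draws from a law $\pi=\pi_f$. The data in row $u$ are $Y_u=(A_u,(X_{ui})_{i\in A_u})$, where $A_u$ is the set of observed columns. Let $P_g$ be the law of these data when the row equals $g$, and let $P_\pi=\int P_g\,d\pi(g)$. The likelihood of $Y=(A,y)$ is proportional to $\varphi_g(Y)=\exp(-\sum_{i\in A}(y_i-g_i)^2/2)$. We write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

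When $f$ is known, $\MSE(\hat F)=n^{-1}\sum_u\E\|\hat F_u-F_u\|^2$ is minimized by the \emph{Bayes oracle}
\[
F^\star_u=\psi_\pi(Y_u),\qquad \psi_\pi(Y)=\frac{\int g\,\varphi_g(Y)\,d\pi(g)}{\int\varphi_g(Y)\,d\pi(g)}.
\]
Since $F^\star$ is the conditional mean of $F$ given all the data,
\begin{equation}\label{eq:regret}
\Reg(\hat F):=\MSE(\hat F)-\MSE(F^\star)=\frac1n\sum_u\E\|\hat F_u-F_u^\star\|^2 .
\end{equation}
The minimax regret is $\cR^*=\inf_{\hat F}\sup_{f\in\cF_{d_1+d_2}}\Reg(\hat F)$. The rate we will establish is
\begin{equation}\label{eq:rate}
\delta=\Big(\frac K{nN}\Big)^\gamma,\qquad K=\min\{n,K_2,K_3\},\qquad K_2=(nN)^{\frac{d_1}{2\lambda+d_1+d_2}},\qquad K_3=N^{\frac{d_1}{2\bl}}.
\end{equation}

\section{Algorithm}

\subsection{An estimator for all aspect ratios}\label{sec:alg1}

Let $N\ge1$. Put $T=\log(enN)$, $r^2=\max(\delta,1/N)$ and $\rho^2=C_1(\delta+T/N)$, with $C_1$ a large constant. Nets are taken in the sup norm.

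\paragraph{Step 1: Pilot estimate.}
A \emph{codebook} is a set $\{f'(\alpha,\cdot)\}$, where $f'$ belongs to a minimal $r/2$-net of $\cF_{d_1+d_2}$ and $\alpha$ runs over a grid of mesh $cr^{1/\bl}$. If $K=n$, a codebook is instead any $n$-tuple from a minimal $r$-net of $\cF_{d_2}$. Let $\mathcal M$ be the set of matrices whose rows all come from one codebook. For $G,G'\in\mathcal M$ define
\[
J=\{u:\|G_u-G_u'\|>\rho/2\},\qquad D(G,G')=N\sum_{u\in J}\|G_u-G'_u\|^2 .
\]
Say that $G'$ \emph{beats} $G$ if $\prod_{u\in J}\varphi_{G'_u}(Y_u)\ge\prod_{u\in J}\varphi_{G_u}(Y_u)$. As in Birg\'e's test-based estimators \cite{Birge06}, let $\tilde F$ minimize
\[
\mathrm{crit}(G)=\max\{D(G,G'):G'\text{ beats }G\}.
\]
If $\delta\ge1/N$, output $\tilde F$ and stop.

\paragraph{Step 2: The law of a row.}
For each $u$, apply the Le Cam--Birg\'e estimator (Appendix \ref{app:lemmas}) to the other $n-1$ rows, over the family $\{P_{\pi_f}:f\in\cF_{d_1+d_2}\}$. It returns $P_{\hat\pi}$ with $\hat\pi=\pi_{\hat f}$ for some $\hat f\in\cF_{d_1+d_2}$.

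\paragraph{Step 3: Projected posterior mean.}
Let $\hat F_u$ be the point nearest to $\psi_{\hat\pi}(Y_u)$ in the ball of radius $2\rho$ around $\tilde F_u$.

\subsection{A polynomial-time estimator for sparse rows}\label{sec:alg2}

Let $\He_a$ be the monic Hermite polynomials, so that $e^{xy-x^2/2}=\sum_{a\ge0}\He_a(y)x^a/a!$. We use multi-index notation, with $\Nat=\{0,1,\dots\}$. To estimate entry $(u,i)$, put $I=A_u\cup\{i\}$ and $k=|I|$.

\paragraph{Step 1: Column groups.}
List $I$ in random order as $i_1,\dots,i_k$. Distribute the other columns uniformly at random to form a partition $G_1,\dots,G_k$ of $[m]$, with $i_j\in G_j$ and with prescribed sizes $m_j\in\{\lfloor m/k\rfloor,\lceil m/k\rceil\}$. A row $v\ne u$ is \emph{transversal} if $A_v=\{l_1,\dots,l_k\}$ with $l_j\in G_j$. This has probability $\theta=p^k(1-p)^{m-k}\prod_jm_j$.

\paragraph{Step 2: Moment estimates.}
Let $\mathbb H=L^2(G_1\times\dots\times G_k)$ under the uniform probability measure. For $a\in\Nat^k$ we estimate the function
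\[
\mu_a(l_1,\dots,l_k)=\int\prod_jg_{l_j}^{a_j}\,d\pi(g).
\]
For a transversal row $v$ define $Z_v\in\mathbb H$ by
\[
\langle Z_v,W\rangle=\theta^{-1}W(l_1,\dots,l_k)\prod_j\He_{a_j}(X_{vl_j})\qquad(W\in\mathbb H),
\]
and put $Z_v=0$ for the other rows $v\neq u$. Fix a constant $B\ge\sqrt{1+L^2}$ such that $\|g^b\|_{C^\lambda}\le B^b$ for all $g\in\cF_{d_2}$ and $b\in\Nat$. Set
\[
\nu_a=\frac{(n-1)\theta}{2^{k+|a|}\,a!}.
\]
If $\nu_a<1$, let $\hat\mu_a=0$. Otherwise let $\hat\mu_a$ be $B^{|a|}$ times the \emph{block estimator} of Appendix \ref{app:tensor}, applied to the $Z_v/B^{|a|}$ with $\nu=\nu_a$. That estimator splits $\mathbb H$ into multiresolution blocks, arranges each block as a matrix, and projects a truncated sample mean onto a nuclear norm ball.

\paragraph{Step 3: Bayes' formula.}
With $y=(X_{ul})_{l\in A_u}$ and sums over the multi-indices supported on $A_u$, put
\[
\hat V=\sum_a\hat\mu_a(i_1,\dots,i_k)\frac{\He_a(y)}{a!},\qquad
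\hat U=\sum_a\hat\mu_{a+e_i}(i_1,\dots,i_k)\frac{\He_a(y)}{a!}.
\]
Here $e_i$ is the unit multi-index at the position of $i$. Output $\hat U/\hat V$ clipped to $[-L,L]$, or $0$ if $\hat V\le0$.

\section{Theoretical Guarantees}

\begin{theorem}\label{thm:main}
Let $N\ge1$ and $p\le1/2$, and define $K$ and $\delta$ by \eqref{eq:rate}.
\begin{enumerate}
\item[(a)] Suppose that $K<K_3$, or that
\begin{equation}\label{eq:dim}
\frac1{d_2}\le\frac1{d_1}+\frac1{2\lambda}.
\end{equation}
Then for every $\kappa\in(0,1)$, the estimator of Section \ref{sec:alg1} has regret at most $C_\kappa\delta^{1-\kappa}$. This holds for every $f\in\cF_{d_1+d_2}$ and conditionally on any $\beta$.
\item[(b)] If $m\ge(nN/K)^{1-\gamma}$, then $\cR^*\ge c\,\delta$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:dim} holds whenever $d_2\ge d_1$ or $d_2\ge2\lambda$. In the range $\lambda\le1$ studied in \cite{Yu}, it can fail only if $d_2=1$ and $d_1\ge3$. The condition in (b) asks for as many columns as there are bins of width $\delta^{1/(2\lambda)}$ in $[0,1]^{d_2}$.

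For Lipschitz functions with $d_1=d_2=1$ the comparison is as follows, ignoring subpolynomial factors. A bound on the mean squared error is in particular a bound on the regret.
\begin{center}
\begin{tabular}{lcc}
\toprule
Number of rows & Bound from \cite{Yu} & Minimax regret\\
\midrule
$n\le N^{1/3}$ & $N^{-2/3}$ & $N^{-2/3}$\\
$N^{1/3}\le n\le N^{3/5}$ & $(nN)^{-1/2}$ & $(nN)^{-1/2}$\\
$N^{3/5}\le n\le N$ & $N^{-4/5}$ & $(nN)^{-1/2}$\\
$n\ge N$ & $N^{-4/5}$ & $n^{-2/3}N^{-1/3}$\\
\bottomrule
\end{tabular}
\end{center}

The oracle has error $O(\log(eN)/N)$, by Lemma \ref{lem:local}. While $\delta\ge1/N$, part (a) is therefore a statement about the mean squared error, and it follows from a covering argument of the kind used in \cite{GLMZ}. The substance of the theorem is the range $\delta<1/N$. Once $\delta$ is polynomially below $1/N$, our estimator has error $(1+o(1))\MSE(F^\star)$ for every $f$ with $\MSE(F^\star)\ge c/N$. In the third regime the regret is also smaller than the regression rate $(nN)^{-2\lambda/(2\lambda+d_1+d_2)}$ for learning $f$ with the row covariates revealed.

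\begin{theorem}\label{thm:sparse}
Let $\beta_1,\dots,\beta_m$ be arbitrary points of $[0,1]^{d_2}$, let the rows be independent draws from an arbitrary distribution on $\cF_{d_2}$, and let Assumption \ref{as:noise} hold. For every $N>0$, the estimator of Section \ref{sec:alg2} runs in time polynomial in $nm$ and satisfies
\[
\Reg(\hat F)\le Ce^{CN}(nN)^{-\gamma},
\]
where $C$ depends only on $\lambda,L,\sigma,d_2$. Conversely, suppose that the $\beta_i$ are independent and uniform, $nN\ge1$ and $m\ge(nN)^{1-\gamma}$. Then every estimator has worst-case regret at least $c(nN)^{-\gamma}$, even over matrices with identical rows.
\end{theorem}

Time is counted in real arithmetic operations and singular value decompositions. For bounded $N$ the two bounds agree up to a constant. For $N=o(\log n)$ they agree up to $n^{o(1)}$, and in this range the guarantee of \cite{Yu} is empty.

Three points remain open. The estimator in Theorem \ref{thm:main} is not computationally efficient. That theorem determines the exponent of the regret but not its subpolynomial factors. Finally, when \eqref{eq:dim} fails, our bounds in the third regime match only for $N=o(\log n)$.

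\section{Proof Sketch}

The data in one row cannot resolve differences much below $N^{-1/2}$. Cut the space of row covariates into about $K_3$ cubes, on each of which the row varies by $O(N^{-1/2})$. The law of the data from one cube is an integral of likelihoods over $\alpha$, and this integral is much simpler than $f$. We expand it by resolution in $\beta$ and replace each term by a quadrature rule. Fine resolutions need long descriptions but few nodes. Under \eqref{eq:dim}, a whole cube then has the metric entropy of a single function of $\beta$, up to logarithms. It follows that $P_\pi$ can be learned to squared Hellinger error about $N\delta$.

We then need to gain a factor $N$ in passing from Hellinger error to regret, without paying for the dimension $m$. Let a random sign $S$ decide whether a row is drawn from $\pi$ or from $\hat\pi$. The Hellinger distance measures $\E[S\mid Y]$, and the regret measures $\Cov(S,g\mid Y)$. After conditioning on all but a small fraction of the observations, the remaining experiment has bounded signal strength. In that experiment the first quantity is governed by a power series with nonnegative coefficients, and the second by its derivative. This comparison controls errors up to the scale $N^{-1/2}$. The pilot estimate removes the rare larger ones.

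For sparse rows, the Bayes rule is a ratio of Hermite series whose coefficients are the moments $\mu_a$. Each $\mu_a$ is a function of $kd_2$ variables, but it is a mixture of products, so its multiresolution blocks have small nuclear norm. This yields the $d_2$-dimensional rate at a cost $C^k$, which is summable against the binomial law of $k$.

For the lower bound, half of the columns reveal the type of a row. The other half carry an independent regression problem for each type.

\appendix
\section{Statement of Lemmas}\label{app:lemmas}

We use four classical facts.
\begin{itemize}
\item For $r\le1$, the class $\cF_d$ has a sup norm $r$-net of size $\exp(Cr^{-d/\lambda})$ \cite{KT}.
\item Let $V_j$ consist of the functions on $[0,1]^{d_2}$ that are polynomials of degree at most $s$ in each variable on every dyadic cube of side $2^{-j}$. These spaces are nested, and $\dim V_j\le C2^{jd_2}$. Piecewise interpolation gives linear maps $\Pi_j$ onto $V_j$ with $\|\Pi_jg\|_\infty\le C\|g\|_\infty$ and $\|g-\Pi_jg\|_\infty\le C2^{-j\lambda}\|g\|_{C^\lambda}$.
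\item Suppose a family of distributions is covered by $\mathcal N$ Hellinger balls of radius $\epsilon$. From $n$ independent samples of a member $P$, the Le Cam--Birg\'e estimator returns a member $\hat P$ with $\E d_H^2(\hat P,P)\le C(\epsilon^2+\log(2\mathcal N)/n)$ \cite{LeCam,Birge83}.
\item There are an integer $b$ and a map $\Theta:[0,1]^{d_1}\to\R^b$ with $c|\alpha-\alpha'|^{\bl}\le|\Theta(\alpha)-\Theta(\alpha')|\le C|\alpha-\alpha'|^{\bl}$. For $\lambda<1$ this is Assouad's embedding theorem \cite{Assouad}. For $\lambda\ge1$ we take the identity.
\end{itemize}

We also need two computations. Let a row be sampled at rate $q$, and let $g,z,z'$ have entries bounded by a constant. For every real $t$,
\begin{equation}\label{eq:moments}
\E_z\Big(\frac{\varphi_g}{\varphi_z}\Big)^t=\prod_i\Big(1-q+qe^{t(t-1)(g_i-z_i)^2/2}\Big)\le\exp\Big(C_t\,q\sum_i(g_i-z_i)^2\Big).
\end{equation}
The equality with $t=1/2$ gives $d_H^2(P_g,P_z)\le mq\|g-z\|^2/4$. Next, with $\Delta=z'-z$,
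\begin{equation}\label{eq:test}
\E_g\sqrt{\frac{\varphi_{z'}}{\varphi_z}}=\prod_i\Big(1-q+qe^{\Delta_i(g_i-z_i)/2-\Delta_i^2/8}\Big)\le\exp\big(Cmq\|g-z\|^2-c\,mq\|z'-z\|^2\big),
\end{equation}
because the exponent in the $i$th factor is at most $(g_i-z_i)^2-\Delta_i^2/16$.

For $N\ge1$, definition \eqref{eq:rate} gives
\begin{equation}\label{eq:balance}
K\delta^{-d_2/(2\lambda)}=nN\delta\ge1,\qquad T\le C\log(e/\delta),\qquad\text{and}\quad K=\delta^{-d_1/(2\lambda)}\ \text{ if }K=K_2 .
\end{equation}
All the lemmas hold for fixed $\beta$.

\begin{lemma}[Pilot estimate]\label{lem:pilot}
If $C_1$ is large enough, then $n^{-1}\sum_u\E(\|\tilde F_u-F_u\|-\rho)_+^2\le C\delta$.
\end{lemma}

\begin{lemma}[Localization]\label{lem:local}
Let $g\in[-L,L]^m$ be within distance $N^{-1/2}$ of a set of $M$ vectors in $[-L,L]^m$. Sample $g$ at a rate in $[p/2,p]$, and let $\hat z$ maximize the likelihood over that set. For $\tau\in(0,1)$,
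\[
\Prob\big(\|\hat z-g\|^2>C\log(eM/\tau)/N\big)\le\tau .
\]
\end{lemma}

\begin{lemma}[Entropy]\label{lem:entropy}
Under the conditions of Theorem \ref{thm:main}(a), if $\delta<1/N$, then $\{P_{\pi_f}:f\in\cF_{d_1+d_2}\}$ is covered by $\exp(CT^4nN\delta)$ Hellinger balls of radius $C\sqrt{N\delta}$.
\end{lemma}

\begin{lemma}[Regret and Hellinger distance]\label{lem:RH}
Let $N\ge1$ and $p\le1/2$. Let $\pi_+,\pi_-$ be laws on $[-L,L]^m$ whose supports lie within distance $N^{-1/2}$ of a set of $M$ vectors in $[-L,L]^m$. For $\tau,\kappa\in(0,1)$ and $T_0=\log(e^2M/\tau)$,
\[
\E_{Y\sim P_{\pi_+}}\min\Big\{\|\psi_{\pi_+}(Y)-\psi_{\pi_-}(Y)\|^2,\frac1N\Big\}
\le\frac{C_\kappa T_0}{N}\big(d_H^2(P_{\pi_+},P_{\pi_-})+\tau\big)^{1-\kappa}+CT_0\tau .
\]
\end{lemma}

\begin{lemma}[Mixtures of products]\label{lem:tensor}
Let $\mu\in\mathbb H$ be a mixture of products $w_1\otimes\dots\otimes w_k$ with all $\|w_j\|_{C^\lambda}\le1$. Let $Z_1,\dots,Z_{n'}$ be independent copies of a random $Z\in\mathbb H$ with mean $\mu$. Suppose that $\E\langle Z,W\rangle^2\le(n'/\nu)\|W\|_{\mathbb H}^2$ for all $W$, where $\nu\ge1$. Then the block estimator satisfies
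\[
\E\|\hat\mu-\mu\|_{\mathbb H}^2\le C^k\nu^{-\gamma}.
\]
It uses at most $C^k\nu^{C}$ coefficients of each $Z_v$ in a product basis.
\end{lemma}

\section{Proof of Main Theorems}

The lower bounds are proved in Appendix \ref{app:lower}.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
If $\delta\ge1/N$, Lemma \ref{lem:pilot} gives $\Reg(\tilde F)\le\MSE(\tilde F)\le2\rho^2+C\delta\le CT\delta$, which suffices by \eqref{eq:balance}.

Let $\delta<1/N$, so that $\rho^2\le CT/N$. Put $\tau=e^{-T}\le\delta$. Projection onto a ball is a contraction, and the ball in Step 3 has diameter $4\rho$. Comparing $\hat F_u$ with the projection of $F_u^\star$ therefore gives
\begin{equation}\label{eq:three}
\|\hat F_u-F_u^\star\|\le\min\{\|\psi_{\hat\pi}(Y_u)-\psi_\pi(Y_u)\|,4\rho\}+(\|F^\star_u-F_u\|-\rho)_++(\|\tilde F_u-F_u\|-\rho)_+ .
\end{equation}
The last term contributes at most $C\delta$ to the regret, by Lemma \ref{lem:pilot}.

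A grid in $\alpha$ shows that the supports of $\pi$ and $\hat\pi$ are each within $N^{-1/2}$ of a set of $CK_3\le e^{CT}$ vectors. Let $g'$ be a draw from the posterior under $\pi$ given $Y_u$. The pairs $(g',Y_u)$ and $(F_u,Y_u)$ have the same law. Apply Lemma \ref{lem:local} with the set for $\pi$. For large $C_1$, both $g'$ and $F_u$ lie within $\rho/2$ of $\hat z(Y_u)$, except with probability $2\tau$. By Jensen's inequality, the middle term of \eqref{eq:three} has mean square at most $\E(\|g'-F_u\|-\rho)_+^2\le C\tau$.

For the first term, Lemma \ref{lem:entropy} and the Le Cam--Birg\'e bound give $\E d_H^2(P_{\hat\pi},P_\pi)\le CT^4N\delta$. Since $\hat\pi$ is independent of $Y_u$, we may apply Lemma \ref{lem:RH} conditionally on $\hat\pi$ and then use Jensen's inequality. As $\min\{x,16\rho^2\}\le CT\min\{x,1/N\}$, the mean square of the first term is at most
\[
\frac{C_\kappa T^2}{N}(T^4N\delta)^{1-\kappa}+CT^2\tau\le C_\kappa T^6\delta^{1-\kappa}.
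\]
Since $\kappa$ is arbitrary, \eqref{eq:balance} lets us absorb the power of $T$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:sparse}]
For standard normal $\xi$ and $b\in\Nat$ we have $\E\He_b(x+\xi)=x^b$ and
\[
\E\He_b(x+\xi)^2=\sum_{j\le b}\binom bj^2j!\,x^{2(b-j)}\le b!\,(1+x^2)^b.
\]
Given the partition, the columns of a transversal row are uniform on $G_1\times\dots\times G_k$. Hence $\E Z_v=\mu_a$ and $\E\langle Z_v,W\rangle^2\le\theta^{-1}a!\,B^{2|a|}\|W\|_{\mathbb H}^2$. Lemma \ref{lem:tensor} gives
\begin{equation}\label{eq:mu}
\E\|\hat\mu_a-\mu_a\|_{\mathbb H}^2\le C^kB^{2|a|}\nu_a^{-\gamma}.
\end{equation}
This also holds when $\nu_a<1$, because $|\mu_a|\le B^{|a|}$.

Define $U,V$ like $\hat U,\hat V$, with $\mu$ in place of $\hat\mu$. By the Hermite generating function, $F^\star_{ui}=U/V$. Moreover, given $A_u$, the function $V$ is the density of $y$ with respect to the standard Gaussian measure. Treating the cases $|\hat V-V|\ge V/2$ and $|\hat V-V|<V/2$ separately, we obtain
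\[
|\hat F_{ui}-F^\star_{ui}|\le C\big(|\hat U-U|+|\hat V-V|\big)/V .
\]
Under the Gaussian measure, $\|1/V\|_{L^2}\le C^k$ by Jensen's inequality, and $\|\He_a\|_{L^4}\le3^{|a|/2}\sqrt{a!}$ by hypercontractivity. The $\hat\mu_a$ do not depend on $y$. Integrating over $y$ alone and using Cauchy--Schwarz,
\begin{align}
\E_y(\hat F_{ui}-F^\star_{ui})^2&\le C^k\big(\|\hat U-U\|_{L^4}+\|\hat V-V\|_{L^4}\big)^2\notag\\
&\le C^k\Big(\sum_{a\in\Nat^k}\frac{6^{|a|/2}}{\sqrt{a!}}\,|\hat\mu_a-\mu_a|(i_1,\dots,i_k)\Big)^2.\label{eq:cond}
\end{align}
The factor $6$ in place of $3$ accounts for the shift by $e_i$.

Now take $i$ uniform on $[m]$. By symmetry, given $k$ and the partition, $(i_1,\dots,i_k)$ is uniform on $G_1\times\dots\times G_k$ and independent of the other rows. By Minkowski's inequality and \eqref{eq:mu}, the mean of \eqref{eq:cond} given $k$ is at most
\[
C^k(n\theta)^{-\gamma}\Big(\sum_{b\ge0}C^b(b!)^{-(1-\gamma)/2}\Big)^{2k}\le C^k(n\theta)^{-\gamma}.
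\]
Let $b_k=\binom mkp^k(1-p)^{m-k}\le N^k/k!$. We have $\theta\ge(2e)^{-k}b_k$, since $m_j\ge m/(2k)$. Also
\[
\Prob(|I|=k)=b_k\frac km+b_{k-1}\frac{m-k+1}m=\frac{kb_k}N .
\]
It follows from \eqref{eq:regret} that
\[
\Reg(\hat F)\le\sum_{k\ge1}\frac{kb_k}NC^k(nb_k)^{-\gamma}
\le(nN)^{-\gamma}\sum_{k\ge1}kC^k\Big(\frac{N^{k-1}}{k!}\Big)^{1-\gamma}\le Ce^{CN}(nN)^{-\gamma}.
\]
The last step uses $N^{k-1}/k!\le x^{-(k-1)}e^{xN}$ with a large constant $x$.

Finally, $\nu_a\ge1$ forces $k+|a|\le\log_2n$. So at most $n$ moments are estimated for each entry, and each uses $C^k\nu_a^C\le n^{O(1)}$ coefficients per row. Each coefficient is an explicit product of $O(k)$ numbers. The running time is therefore polynomial.
\end{proof}

\section{Analysis of the Pilot Estimate}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
There are at most $\exp(CKr^{-d_2/\lambda})$ codebooks. This is immediate when $K=n$. Otherwise it follows from $K\ge r^{-d_1/\lambda}$, which holds for $K=K_2$ because $r^2\ge\delta$, and for $K=K_3$ because $r^2\ge1/N$. By \eqref{eq:balance}, the number of codebooks is at most $\exp(CnN\delta)$. Each has at most $M=e^{CT}$ elements.

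Condition on $F$, and choose $G^*\in\mathcal M$ with $\|G^*_u-F_u\|\le r\le\rho/2$ for all $u$. One of $\tilde F$ and $G^*$ beats the other, so $D(\tilde F,G^*)\le\mathrm{crit}(G^*)$. Fix $G'\in\mathcal M$, and let $J$ and $D$ refer to the pair $(G^*,G')$. Then $D\ge|J|N\rho^2/4$. For large $C_1$, Markov's inequality and \eqref{eq:test} give
\[
\Prob(G'\text{ beats }G^*)\le\exp(C|J|Nr^2-cD)\le e^{-cD/2}(2nM)^{-|J|}.
\]
Both this event and $D$ depend on $G'$ only through $J$ and the rows indexed by $J$. For $|J|=j$ there are at most $\exp(CnN\delta)(nM)^j$ possibilities for these. Summing over $j\ge1$,
\[
\Prob(\mathrm{crit}(G^*)>x)\le\exp(CnN\delta-cx/2),
\]
and hence $\E D(\tilde F,G^*)\le CnN\delta$. To finish, note that $N\sum_u(\|\tilde F_u-F_u\|-\rho)_+^2\le D(\tilde F,G^*)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $z$ be an element of the set with $\|z-g\|\le N^{-1/2}$. By \eqref{eq:test}, any $z'$ has likelihood at least that of $z$ with probability at most $\exp(C-cN\|z'-z\|^2)$. Take a union bound.
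\end{proof}

\section{Entropy of the Law of a Row}

The proof combines Maurey's sampling argument \cite{Pisier} with Bakhvalov's quadrature rule \cite{Bakhvalov}, which interpolates and then applies Monte Carlo to the residual.

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Since $\delta<1/N$, we have $K\ne n$. By convexity and \eqref{eq:moments}, $d_H^2(P_{\pi_f},P_{\pi_{f'}})\le N\|f-f'\|_\infty^2$. If $K=K_2$, a $\sqrt\delta$-net of $\cF_{d_1+d_2}$ suffices, by \eqref{eq:balance}. We may therefore assume that $K=K_3$ and that \eqref{eq:dim} holds.

Split $[0,1]^{d_1}$ into $\lceil N^{1/(2\bl)}\rceil^{d_1}\le CK$ equal cubes. Then $P_{\pi_f}$ is the average of the mixtures belonging to these cubes. By the convexity of $d_H^2$ and \eqref{eq:balance}, it is enough to cover the possible mixtures for one cube by $\exp(CT^4\delta^{-d_2/(2\lambda)})$ balls of radius $C\epsilon$, where $\epsilon=\sqrt{N\delta}$.

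\paragraph{Resolution levels.}
Parametrize the cube affinely by $t\in[0,1]^{d_1}$, and let $g_t$ be the corresponding row function. By the choice of side length, $t\mapsto\sqrt N(g_t-g_0)(\beta)$ has $C^\lambda$ norm at most $C$, uniformly in $\beta$. Let $j_0\le j_1$ be the smallest nonnegative integers with $2^{-j_0\lambda}\le N^{-1/2}$ and $2^{-j_1\lambda}\le\sqrt\delta$. Then $j_1\le CT$. Replacing $g_t$ by $\Pi_{j_1}g_t$ moves the mixture by at most $C\epsilon$.

Choose $z\in V_{j_0}$ with $\|z-\Pi_{j_0}g_0\|_\infty\le N^{-1/2}$ from a fixed net of size $\exp(CT2^{j_0d_2})$. Define
\[
x_t^{j_0-1}=0,\qquad x^j_t=\sqrt N(\Pi_jg_t-z)\in V_j\quad(j_0\le j\le j_1).
\]
Each $t\mapsto x_t^j$ has $C^\lambda$ norm at most $C$ as a map into $\ell_\infty^m$, and
\[
\|x_t^j-x_t^{j-1}\|_\infty\le C\sqrt N\,2^{-j\lambda}\le C.
\]

\paragraph{Smoothness of the likelihood.}
Let $\mathbb B=L^4(P_z)$. With $\xi_i=y_i-z_i$, put
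\[
\Lambda(x)=\frac{dP_{z+x/\sqrt N}}{dP_z}=\exp\Big(\frac1{\sqrt N}\sum_{i\in A}x_i\xi_i-\frac1{2N}\sum_{i\in A}x_i^2\Big).
\]
On bounded sets, each derivative of $\Lambda:\ell_\infty^m\to\mathbb B$ is bounded uniformly in $m$ and $p$. Indeed, a mixed directional derivative is $\Lambda(x)$ times a fixed polynomial in variables of the form $N^{-1/2}\sum_{i\in A}w_i\xi_i$ and $N^{-1}\sum_{i\in A}w_iw_i'$, with $w,w'$ bounded. These variables have bounded moments of every order, because $|A|/N$ does when $N\ge1$. So does $\Lambda(x)$, by \eqref{eq:moments}.

The operator $\Gamma(x,x')=\int_0^1D\Lambda((1-w)x+wx')\,dw$ from $\ell^m_\infty$ to $\mathbb B$ thus also has bounded derivatives on bounded sets. The density of the mixture with respect to $P_z$ is
\begin{equation}\label{eq:telescope}
Z=\int\Lambda(x_t^{j_1})\,dt=1+\sum_{j=j_0}^{j_1}\int\Gamma(x_t^{j-1},x_t^j)\,(x_t^j-x_t^{j-1})\,dt .
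\end{equation}

\paragraph{Quadrature.}
Fix $j$, and write its integrand as $\Gamma_t\Delta_t$. By the chain rule, $t\mapsto\Gamma_t$ has $C^\lambda$ norm at most $C$. Let $q=\lceil T^2\rceil2^{(j_1-j)d_2}$. Piecewise polynomial interpolation at $O(q)$ nodes $t_l$ gives $\bar\Gamma_t=\sum_l\ell_l(t)\Gamma_{t_l}$, with $\sum_l|\ell_l(t)|\le C$ and $\|\Gamma_t-\bar\Gamma_t\|_{\ell_\infty^m\to\mathbb B}\le Cq^{-\lambda/d_1}$. For independent uniform points $s_1,\dots,s_q$, the variable
\[
Q=\int\bar\Gamma_t\Delta_t\,dt+\frac1q\sum_{l\le q}(\Gamma_{s_l}-\bar\Gamma_{s_l})\Delta_{s_l}
\]
has mean $\int\Gamma_t\Delta_t\,dt$. The average of $q$ independent copies of a centered real variable has fourth moment at most $3q^{-2}$ times that of one copy. Apply this at each $Y$ and integrate over $P_z$. We find points $s_l$ for which
\[
\Big\|Q-\int\Gamma_t\Delta_t\,dt\Big\|_{\mathbb B}\le Cq^{-1/2-\lambda/d_1}\sqrt N\,2^{-j\lambda}\le\frac{C\sqrt N\,2^{-j_1\lambda}}T\le\frac{C\epsilon}T.
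\]
The middle inequality uses $1/2+\lambda/d_1\ge\lambda/d_2$, which is \eqref{eq:dim}.

\paragraph{Counting.}
By linearity, $Q$ is a sum of at most $Cq$ terms $\Gamma(x,x')w$, where $x,x',w\in V_j$ have sup norm at most $C$. Round these vectors to accuracy $\epsilon/(Tq)\ge e^{-CT}$. This changes $Q$ by at most $C\epsilon/T$. The logarithm of the number of possible outcomes is at most $CTq\dim V_j\le CT^32^{j_1d_2}$.

Summing over the levels in \eqref{eq:telescope}, we have described $z$ exactly, and $Z$ to within $C\epsilon$ in $\mathbb B$, using one of $\exp(CT^4\delta^{-d_2/(2\lambda)})$ descriptions. If $Z$ and $Z'$ have the same description, the squared Hellinger distance between them is at most
\[
\E_z\frac{(Z-Z')^2}Z\le\|Z-Z'\|_{\mathbb B}^2\,(\E_zZ^{-2})^{1/2}\le C\epsilon^2,
\]
by Jensen's inequality and \eqref{eq:moments}.
\end{proof}

\section{From Hellinger Distance to Regret}

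We first treat an experiment with bounded signal strength.

\begin{lemma}\label{lem:weak}
Let $(S,g)$ be random, with $|S|\le1$, $\|g-z\|_\infty\le C$ and $q\sum_i(g_i-z_i)^2\le C$ for a fixed vector $z$. Let $Y=(A,y)$ be a sample of $g$ at rate $q$. Put $w_i=1$ for $i\in A$ and $w_i=q$ otherwise. For every $\kappa\in(0,1)$,
\[
\E\sum_iw_i\Cov(S,g_i\mid Y)^2\le C_\kappa\big(\E\bar S^2\big)^{1-\kappa},\qquad\text{where }\bar S=\E[S\mid Y].
\]
\end{lemma}

\begin{proof}
Translate so that $z=0$. Let $\omega$ be the law of $(S,g)$, and put $\Lambda_g=\varphi_g/\varphi_0$ and $W_g=\sum_iw_ig_i^2$. Define
\[
Z=\int\Lambda_g\,d\omega,\quad G=\int S\Lambda_g\,d\omega,\quad G_i=\int Sg_i\Lambda_g\,d\omega,\quad V=\sum_iw_iG_i^2,\quad W=\E[W_g\mid Y].
\]
The law of $Y$ has density $Z$ with respect to $P_0$, and $\bar S=G/Z$. Since $\Cov(S,g_i\mid Y)=G_i/Z-\bar S\,\E[g_i\mid Y]$, the quantity to be bounded is at most $2\E_0[V/Z]+2\E[\bar S^2W]$.

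For each $g$ we have $\E e^{W_g}\le C$, as $W_g$ depends on $Y$ only through $A$. By Jensen's inequality, every moment of $W$ is bounded. By \eqref{eq:moments}, Jensen's inequality and $V\le\int W_g\Lambda_g^2\,d\omega$, every moment of $Z$, $1/Z$ and $V$ under $P_0$ is bounded. For nonnegative variables $R,R'$ with bounded moments of every order, H\"older's inequality gives
\[
\E[RR']\le(\E R)^{1-\kappa}\big(\E[R\,(R')^{1/\kappa}]\big)^\kappa\le C_\kappa(\E R)^{1-\kappa}.
\]
Three applications yield
\begin{gather*}
\E[\bar S^2W]\le C_\kappa(\E\bar S^2)^{1-\kappa},\qquad \E_0[V/Z]\le C_\kappa(\E_0V)^{1-\kappa},\\
\E_0G^2=\E_0[(\bar S^2Z)Z]\le C_\kappa(\E\bar S^2)^{1-\kappa}.
\end{gather*}
As $\kappa$ is arbitrary, it remains to show that $\E_0V\le C_\kappa(\E_0G^2)^{1-\kappa}$.

Let $(S',g')$ be an independent copy of $(S,g)$, and put $x_i=g_ig_i'$. Define
\[
\Phi(t)=\E\Big[SS'\prod_j(1-q+qe^{tx_j})\Big]=\sum_{k\ge0}\phi_kt^k.
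\]
For every monomial, $\E[SS'x^a]=(\E[Sg^a])^2\ge0$. Hence $\phi_k\ge0$. Also $\Phi(2)\le C$, because $q\sum_j|x_j|\le C$. Direct integration gives $\E_0G^2=\Phi(1)$ and
\[
\E_0V=\E\Big[SS'\sum_ix_i\big(q(1-q)+qe^{x_i}\big)\prod_{j\ne i}(1-q+qe^{x_j})\Big].
\]
Each Taylor coefficient of $q(1-q)+qe^x$ is at most that of $2qe^x$. The positivity of the monomials therefore gives $\E_0V\le2\Phi'(1)$. Finally,
\[
\Phi'(1)=\sum_kk\phi_k\le\Phi(1)^{1-\kappa}\Big(\sum_kk^{1/\kappa}\phi_k\Big)^\kappa\le C_\kappa\Phi(1)^{1-\kappa}\Phi(2)^\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:RH}]
Draw a uniform sign $S$, then $g\sim\pi_S$, then $Y\sim P_g$. Let $\bar S=\E[S\mid Y]$ and $v=\Cov(S,g\mid Y)\in\R^m$. Then
\[
\E\bar S^2=\frac12\int\frac{(dP_{\pi_+}-dP_{\pi_-})^2}{dP_{\pi_+}+dP_{\pi_-}}\le d_H^2,\qquad v=\frac{1-\bar S^2}2(\psi_{\pi_+}-\psi_{\pi_-}).
\]
Splitting according to whether $|\bar S|\le1/2$, the left side of the lemma is at most $C\E\|v\|^2+Cd_H^2/N$.

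Mark each observed entry independently with probability $\eta=1/T_0\le1/2$. Let $Y^0$ and $Y^1$ be the unmarked and marked data, with index sets $A^0$ and $A^1$. The marks do not affect the posterior. Given $(S,g,Y^0)$, the data $Y^1$ are a sample of $g$ on $U=[m]\setminus A^0$ at rate
\[
q=\frac{\eta p}{1-p+\eta p}\in[\eta p,2\eta p].
\]
In particular $q\le\eta$. Since $v$ is a function of $Y$,
\begin{equation}\label{eq:marks}
\E\|v\|^2=\frac1m\E\Big[\sum_{i\in U\setminus A^1}v_i^2+\frac1\eta\sum_{i\in A^1}v_i^2\Big].
\end{equation}

By Lemma \ref{lem:local} there is $z=z(Y^0)$ with $\|g-z\|^2\le CT_0/N$, except with probability $\tau$. Modify the experiment by replacing $g$ with $z$ on the exceptional event, before $Y^1$ is drawn. Primes will refer to the modified experiment. In it, $q\sum_i(g_i-z_i)^2\le C$ always.

The two laws of $(S,g,Y^0,Y^1)$ are within $\tau$ in total variation. This makes their posterior means close. Indeed, let $R$ be a function of $(S,g)$ with $|R|\le1$, let $\bar R$ and $\bar R'$ be its two posterior means, and let $\varsigma$ be the sign of $\bar R-\bar R'$. Then
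\[
\E|\bar R-\bar R'|=\E[\varsigma(R-\bar R')]\le\E'[\varsigma(R-\bar R')]+4\tau=4\tau.
\]
Apply this to $S$, $g_i/L$ and $Sg_i/L$. Together with \eqref{eq:marks} and $1/\eta\le1/q$, it gives
\[
\E'(\bar S')^2\le d_H^2+C\tau,\qquad \E\|v\|^2\le\frac1{mq}\E'\sum_{i\in U}w_i(v_i')^2+\frac{C\tau}\eta,
\]
where $w_i=1$ on $A^1$ and $w_i=q$ elsewhere. Now apply Lemma \ref{lem:weak} on the coordinates in $U$, conditionally on $Y^0$. Jensen's inequality and $mq\ge N/T_0$ complete the proof.
\end{proof}

\section{Estimating Mixtures of Products}\label{app:tensor}

\paragraph{The block estimator.}
Write $d=d_2$. In each $L^2(G_j)$, call $V_\ell\ominus V_{\ell-1}$ the level $\ell$, with $V_{-1}=\{0\}$. For a suitable integer constant $C_2$, this space has dimension at most $C_22^{d\ell}$, and a function with $C^\lambda$ norm at most $1$ has a projection on it of norm at most $C_22^{-\lambda\ell}$. Tensor products of levels give orthogonal blocks of $\mathbb H$, indexed by $(\ell_1,\dots,\ell_k)\in\Nat^k$. The function $\mu$ is the sum of its projections on the blocks.

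Fix a block and let $t=\sum_j\ell_j$. If $2^{\lambda t}>\nu$, estimate it by zero. Otherwise, sort the levels in decreasing order and assign them alternately to rows and columns. The two sums of levels $t'\ge t''$ satisfy
\begin{equation}\label{eq:flatten}
t'+t''=t,\qquad 2t''\ge t-\max_j\ell_j .
\end{equation}
After padding with zeros, elements of the block are $P\times Q$ matrices, with $P=C_2^k2^{dt'}$ and $Q=C_2^k2^{dt''}$. A product of functions projects to a matrix of rank at most one. So the block of $\mu$ has nuclear norm at most $R=C_2^k2^{-\lambda t}$.

Put $\varsigma^2=n'/\nu$. Replace the block of $Z_v$ by zero when its Frobenius norm exceeds $\varsigma\sqrt{n'Q}$. Average over $v$, and project the average in Frobenius norm onto the nuclear norm ball of radius $R$.

\begin{proof}[Proof of Lemma \ref{lem:tensor}]
Consider a retained block. Its part of $Z_v$ has mean squared norm at most $\varsigma^2PQ$, so truncation has probability at most $P/n'$. By Cauchy--Schwarz in each direction, the bias has Frobenius norm at most $\varsigma\sqrt{P/n'}=\sqrt{P/\nu}$.

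Let $\bar Z_v$ be the truncated matrices after centering, and let $\Xi$ be their average. We have
\[
\E\bar Z^\top\bar Z\preceq\varsigma^2P\,I_Q,\qquad\E\bar Z\bar Z^\top\preceq\varsigma^2Q\,I_P,\qquad\E\|\bar Z\|_F^4\le4\varsigma^4n'PQ^2.
\]
In the expansion of $\E\operatorname{tr}(\Xi^\top\Xi)^2$, only terms whose four indices are all equal or form two pairs survive. For the crossing pairs, $\E\operatorname{tr}(\bar Z_1^\top\bar Z_2)^2\le\E\|\bar Z_1^\top\bar Z_2\|_F^2=\|\E\bar Z\bar Z^\top\|_F^2$. Thus
\[
\E\|\Xi\|_{\rm op}^4\le\frac{\E\|\bar Z\|_F^4}{(n')^3}+\frac{\|\E\bar Z^\top\bar Z\|_F^2+2\|\E\bar Z\bar Z^\top\|_F^2}{(n')^2}\le\frac{7P^2Q}{\nu^2}.
\]
The error $\Delta$ of the average, including its bias, therefore satisfies
\[
\E\|\Delta\|_{\rm op}\le3Q^{-1/4}\sqrt{PQ/\nu},\qquad\E\|\Delta\|_F^2\le2PQ/\nu .
\]

Let $\Delta'$ be the error after projection. Convexity gives $\|\Delta'\|_F^2\le\langle\Delta,\Delta'\rangle$, and $\Delta'$ has nuclear norm at most $2R$. As usual for nuclear norm estimators (see \cite{KLT}), it follows that
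\[
\|\Delta'\|_F^2\le\min\{4R^2,\ \|\Delta\|_F^2,\ 2R\|\Delta\|_{\rm op}\}.
\]
Put $x=t-(2\lambda+d)^{-1}\log_2\nu$. Then
\[
\E\|\Delta'\|_F^2\le C^k\nu^{-\gamma}\min\big\{2^{-2\lambda x},\ 2^{dx},\ 2^{(d/2-\lambda)x-dt''/4}\big\}\le C^k\nu^{-\gamma}2^{-c|x|-ct''}.
\]
For the last step, take a weighted geometric mean of the smaller of the first two terms and the third, with a small weight on the third.

To sum over blocks, fix the position of the largest level and the values of the other levels. The sum of $2^{-c|x|}$ over the largest level is at most $C$. By \eqref{eq:flatten}, the remaining sum is at most $k(\sum_{\ell\ge0}2^{-c\ell/2})^{k-1}\le C^k$. The discarded blocks contribute at most
\[
\sum_{2^{\lambda t}>\nu}C_2^{2k}2^{-2\lambda t}\le\frac{C_2^{2k}}\nu\sum_{\ell_1,\dots,\ell_k}2^{-\lambda t}\le\frac{C^k}\nu .
\]
This proves the risk bound. There are at most $2^k\nu^{1/\lambda}$ retained blocks, each with at most $C^k\nu^{d/\lambda}$ entries.
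\end{proof}

\section{Lower Bound Analysis}\label{app:lower}

We prove Theorem \ref{thm:main}(b). The same argument with $K$ replaced by $1$ needs only $nN\ge1$, and it proves the lower bound in Theorem \ref{thm:sparse}. For a cube $D$, write $aD$ for the concentric cube with $a$ times the side length.

\paragraph{Construction.}
For small constants $c_*$ and $c_0$, put
\[
J=\max\{1,\lfloor c_*K^{1/d_1}\rfloor\},\qquad h^{-1}=2\big\lceil(nN/K)^{1/(2\lambda+d_2)}\big\rceil,\qquad\epsilon^2=\frac{c_0J^{d_1}}{nNh^{d_2}}.
\]
Then $J^{d_1}\le n$, $mh^{d_2}\ge c$ and $\epsilon^2\le Cc_0h^{2\lambda}$. We also have $J\le1/h$, because $K\le K_2$. Once $c_*$ and $c_0$ are fixed, $\epsilon^2\ge c\delta$.

Tile $[0,1]^{d_1}$ by cubes $Q_k$ of side $1/J$. Divide $[0,1]^{d_2}$ into a left and a right half, and tile the right half by cubes $D_j$ of side $h$. Let $\chi_k$ and $\phi_j$ be rescaled copies of fixed smooth bumps with values in $[0,1]$. They are supported inside $Q_k$ and $D_j$, and equal $1$ on $\frac12Q_k$ and $\frac12D_j$. Let $\vartheta_1,\dots,\vartheta_b$ be fixed nonzero smooth bumps with disjoint supports in the left half. For signs $\omega_{kj}$ define
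\[
f_\omega(\alpha,\beta)=\sum_{l\le b}\Theta_l(\alpha)\vartheta_l(\beta)+\epsilon\sum_{k,j}\omega_{kj}\chi_k(\alpha)\phi_j(\beta),
\]
where $\Theta$ is the embedding from Appendix \ref{app:lemmas}. If the $\vartheta_l$ and $c_0$ are small enough, every $f_\omega$ belongs to $\cF_{d_1+d_2}$. When $J=1$, drop the first sum and take $\chi_1\equiv1$, so that all rows are equal.

\paragraph{The left half reveals the type.}
Let $J\ge2$. Given $\alpha_u$, the statistic
\[
\Big(N\int\vartheta_l^2\Big)^{-1}\sum_{i\in A_u}\vartheta_l(\beta_i)X_{ui}
\]
has mean $\Theta_l(\alpha_u)$ and variance at most $C/N$. Choose $\hat\alpha_u$ so that $\Theta(\hat\alpha_u)$ is nearest to the vector of these statistics. Then $\E|\hat\alpha_u-\alpha_u|^{2\bl}\le C/N$. Since $K\le K_3$, the event $\mathcal B_u=\{\|\hat\alpha_u-\alpha_u\|_\infty\ge1/(16J)\}$ has probability at most
\[
CJ^{2\bl}/N\le\zeta:=Cc_*^{2\bl}.
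\]
If $J=1$, let $\hat\alpha_u$ be the center of the cube and let $\mathcal B_u$ be empty.

Fix $(u,i)$. Let $\mathcal G$ be the event that $\hat\alpha_u\in\frac14Q_k$ and $\beta_i\in\frac12D_j$ for some $k,j$, and on this event put $F^\circ=\epsilon\omega_{kj}$. For fixed $\omega$, both $\mathcal G$ and $F^\circ$ are determined by $(Y_u,\beta)$. On $\mathcal G$ we have $|F_{ui}|\le\epsilon$, and on $\mathcal G\setminus\mathcal B_u$ we have $F_{ui}=F^\circ$. By Jensen's inequality, $\E[\Ind_{\mathcal G}(F^\star_{ui}-F^\circ)^2]\le4\epsilon^2\zeta$. Hence every estimator satisfies
\begin{equation}\label{eq:lower}
\E(\hat F_{ui}-F_{ui}^\star)^2\ge\tfrac12\E\big[\Ind_{\mathcal G}(\hat F_{ui}-F^\circ)^2\big]-4\epsilon^2\zeta .
\end{equation}

\paragraph{The right half hides the signs.}
Draw $\omega$ uniformly. Condition on all covariates, all observed positions and the data in the left half. These are independent of $\omega$, and they determine $\mathcal G$, $k$ and $j$. Given also the other signs, a sufficient statistic for $\omega_{kj}$ is Gaussian with variance $1$ and mean $\omega_{kj}\sqrt{I_{kj}}$, where
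\[
I_{kj}=\epsilon^2\sum_v\sum_{l\in A_v}\chi_k(\alpha_v)^2\phi_j(\beta_l)^2 .
\]
If $I_{kj}\le1$, every estimator of $\omega_{kj}$ has mean squared error at least an absolute constant $c_1>0$.

With probability $c_2=8^{-d_1}2^{-d_2-1}$ we have $\alpha_u\in\frac18Q_k$ and $\beta_i\in\frac12D_j$ for some $k,j$. Outside $\mathcal B_u$, this implies $\mathcal G$ with the same $k,j$. Given such $\alpha_u$ and $\beta_i$, the mean of $I_{kj}$ is at most
\[
\epsilon^2p\,(1+nJ^{-d_1})(1+mh^{d_2})\le Cc_0 .
\]
By Markov's inequality, the average of \eqref{eq:lower} over $\omega$ is at least
\[
\tfrac12c_1\epsilon^2(c_2-\zeta-Cc_0)-4\epsilon^2\zeta .
\]
For small $c_*$ and $c_0$ this is at least $c\delta$. Averaging over $(u,i)$ and using \eqref{eq:regret} completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem{Assouad} P. Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France} 111, 1983.
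\bibitem{Bakhvalov} N. S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation in \emph{J. Complexity} 31, 2015.
\bibitem{Birge83} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 1983.
\bibitem{Birge06} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 2006.
\bibitem{CLV} S. Cao, P. Liang and G. Valiant. One-sided matrix completion from two observations per row. arXiv:2306.04049.
\bibitem{CW} J. Chen and Y. Wu. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
\bibitem{CKT} J. Chhor, O. Klopp and A. Tsybakov. Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv:2404.17209.
\bibitem{GLMZ} C. Gao, Y. Lu, Z. Ma and H. H. Zhou. Optimal estimation and completion of matrices with biclustering structures. \emph{J. Mach. Learn. Res.} 17, 2016.
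\bibitem{IW} N. Ignatiadis and S. Wager. Covariate-powered empirical Bayes estimation. arXiv:1906.01611.
\bibitem{JZ} W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 2009.
\bibitem{KS} J. Kleinberg and M. Sandler. Using mixture models for collaborative filtering. \emph{STOC}, 2004.
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{KLT} V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39, 2011.
\bibitem{LeCam} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 1973.
\bibitem{MK} T. Matsuda and F. Komaki. Empirical Bayes matrix completion. arXiv:1706.01252.
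\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{Robbins} H. Robbins. An empirical Bayes approach to statistics. \emph{Proc. Third Berkeley Symp.}, 1956.
\bibitem{SPD} T. Sadhukhan, M. Paul and R. Dwivedi. Two-sided nearest neighbors: an adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965.
\bibitem{SG} S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.} 48, 2020.
\bibitem{VL} R. A. Vandermeulen and A. Ledent. Beyond smoothness: incorporating low-rank analysis into nonparametric density estimation. arXiv:2204.00930.
\bibitem{WS} T. Wakayama and T. Suzuki. In-context learning is provably Bayesian inference: a generalization theory for meta-learning. arXiv:2510.10981.
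\bibitem{WWB} B. Wu, E. N. Weinstein and D. M. Blei. Bayesian empirical Bayes: simultaneous inference from probabilistic symmetries. arXiv:2512.16239.
\bibitem{YMW} F. Yao, H.-G. M\"uller and J.-L. Wang. Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} 100, 2005.
\bibitem{Yu} C. L. Yu. Nonparametric matrix estimation with one-sided covariates. \emph{ISIT}, 2022. arXiv:2110.13969.
\bibitem{ZZNL} H. R. Zhang, Z. Zhang, H. L. Nguyen and G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213.
\end{thebibliography}

\end{document}
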